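\documentclass{article}
\usepackage{hyperref}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\pen}{\operatorname{pen}}

\title{The optimal growth of a positional encoding for parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the positional encoding of a constant-dimension softmax transformer must grow if it is to recognize parity with a constant margin. For every $C\ge 2$, the critical exponent for $C$ layers is $2/(4C-3)$. Every larger exponent is achieved by a completely uniform transformer. No smaller exponent is achievable, even if the encoding may depend on the input length.
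\end{abstract}

\section{Introduction}
Formal languages let us ask precisely which resources a transformer needs for a given task. A standard test case is the \emph{parity language}, the set of binary words in which the number of 1s is even. Hahn~\cite{hahn} proved that a softmax transformer with a bounded positional encoding can recognize it only with low confidence: on some word of length $n$, the output is within $O(1/n)$ of the decision threshold. The smallest such distance is called the \emph{margin}. Chiang and Cholak~\cite{cc} gave a 2-layer transformer for parity with a vanishing margin and an encoding that depends on $n$. They restore confidence by an unregularized layer norm.

Kozachinskiy and Steifer~\cite{ks} found a 3-layer transformer for parity which has no layer norm and is \emph{completely uniform}, meaning that nothing in it depends on $n$. It makes attention sharp by means of an unbounded positional encoding, whose growth is not estimated. Kozachinskiy, Steifer and Wa{\l}\c{e}ga~\cite{ksw} pointed out this gap. They obtained a polynomially bounded encoding (it contains $i^{10}$ at position $i$) with 4 layers, in a construction that also allows causal masking. They further showed that one layer never suffices; see also Hsu~\cite{hsu}. For more layers, the sensitivity bounds of Hahn~\cite{hahn} and of Hahn and Rofin~\cite{hr} are exponential in the size of the attention logits, so they say nothing about polynomial growth.

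We find the exact growth exponent at every depth. Suppose that there are $C\ge2$ layers and that the encoding of position $i$ has norm $O(i^\alpha)$. Then a constant margin for parity is
\[\text{possible if }\ \alpha>\frac{2}{4C-3},\qquad\text{and impossible if }\ \alpha<\frac{2}{4C-3}.\]
The exponent is thus $2/5$ for two layers, $2/9$ at the depth of~\cite{ks}, and $2/13$ at the depth of~\cite{ksw}. More generally, for $\frac{2}{4C-3}\le\alpha\le\frac1{2C-2}$, the best exponent of the margin is $(4C-3)\alpha-2$. Our construction is completely uniform, while the lower bound allows length-dependent encodings. So complete uniformity does not affect the exponent.

The lower bound is the harder half. Bounding the effect of a single bit flip is not enough for it. Instead, we bound second differences, by showing that ReLU neurons rarely change their state, even on the inputs that attention selects.

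Two questions are left open. Is a constant margin possible at $\alpha=2/(4C-3)$ itself? And how fast does the best margin decay below this exponent? Our two bounds on the exponent of this decay differ by a factor of 2.

\section{Preliminaries}
We use the model of~\cite{ks}. A layer of dimension $d$ consists of matrices $K,Q,O\in\R^{d\times d}$ and a ReLU network $\mathcal N\colon\R^d\to\R^d$. It maps $(f_1,\ldots,f_n)$ to the sequence of vectors $\mathcal N(f_i+Oa_i)$, where
\[a_i=\sum_{k=1}^n w_{ik}f_k,\qquad w_{ik}=\frac{e^{s_{ik}}}{Z_i},\qquad Z_i=\sum_{k=1}^ne^{s_{ik}},\qquad s_{ik}=\langle Kf_k,Qf_i\rangle.\]
The numbers $s_{ik}$ are the \emph{logits}. The network $\mathcal N$ can be any continuous piecewise affine map with finitely many pieces. There are no masks and no layer norm.

\begin{definition}
A completely uniform $C$-layer transformer consists of $C$ layers and maps $\ell\colon\{0,1\}\to\R^d$ and $p\colon\mathbb N\to\R^d$. On a word $x\in\{0,1\}^n$, the layers are applied in turn to the vectors $\ell(x_i)+p(i)$, and the output is the first coordinate at position 1. The transformer recognizes parity if, on every nonempty word, the output has the strict sign $(-1)^{x_1+\ldots+x_n}$. Its margin $\mu(n)$ is the least absolute value of the output on $\{0,1\}^n$. It has growth $\alpha$ if $\|p(i)\|=O(i^\alpha)$.
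\end{definition}

From now on we fix $C\ge2$ and $0<\alpha\le\frac1{2C-2}$, and put
\[\theta=(4C-3)\alpha-2.\]
A quantity is \emph{negligible} if it is $n^{-\omega(1)}$.

\section{Construction}
We start with a device for looking up a sign in a table. A \emph{table of resolution $\tau$} is a finite subset of $\R\times\{0,1\}$ whose points are labelled by $\pm1$ and are at pairwise $\ell_1$-distance at least $4\tau$. Suppose that it is split into nonempty \emph{chunks}. For a chunk $H$, a sign $s$ and $y\in\R^2$, define the \emph{penalty}
\[\pen_{H,s}(y)=\min_{z\in H}\,\max\big\{\|y-z\|_1,\ 2\tau\cdot\mathbf 1[\text{the label of $z$ is not }s]\big\}.\]
The cancellation in the second part of the next lemma follows an idea of~\cite{cc}.

\begin{lemma}\label{lem_table}
Let $\|y-z^*\|_1\le\tau$, where the table point $z^*$ has label $s^*$ and lies in the chunk $H^*$. Then $\pen_{H^*,s^*}(y)=\|y-z^*\|_1$, and all other penalties are at least $2\tau$. Moreover, if $0<V\le1/\tau$, then
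\[s^*\cdot\frac{\sum_{H,s}s\cdot e^{-V\pen_{H,s}(y)}}{\sum_{H,s}e^{-V\pen_{H,s}(y)}}=\Omega\big((V\tau)^2\big).\]
\end{lemma}
\begin{proof}
All other table points are at distance at least $3\tau$ from $y$. This gives the first claim. It also shows that $\pen_{H^*,-s^*}(y)=2\tau$, and that the two penalties of any other chunk coincide. Hence $s^*$ times the numerator is at least $e^{-V\tau}-e^{-2V\tau}=\Omega(V\tau)$. The denominator is at most $2\sum_ze^{-V\|y-z\|_1}$. This is $O(1/(V\tau))$, since the points $z$ are $4\tau$-separated and lie on two lines.
\end{proof}

\begin{theorem}\label{thm_upper}
For every $\varepsilon>0$, there is a completely uniform $C$-layer transformer of growth $\alpha$ that recognizes parity with margin $\Omega(n^{\theta-\varepsilon})$.
\end{theorem}
\begin{proof}
Let $\delta=\min\{\alpha/2,\varepsilon/(2C)\}$. We first assume that $n\ge n_0$, where $n_0$ is a sufficiently large power of 2, and treat shorter words at the end. Let $T$ be the power of 2 with $2T\le n<4T$, and let $V=T^\alpha$. Positions in $[T,2T)$ are called \emph{workers}. The index of a worker determines $T$, so its encoding may depend on $T$. Every stored or computed quantity gets its own coordinates. In particular, a position can switch off a term of the logit by having 0 in the corresponding query coordinate.

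As is usual for shallow parity circuits, we evaluate a tree. Nodes of level 1 are sets of positions, the root has level $C-1$, and level $m$ is handled by layer $m$. The \emph{sign} of a node is $-1$ to the number of 1s under it.

Each node will have a table with entries $O(V)$. On each level there will be $o(T)$ tables, of total size $O(T)$. We can therefore split the tables into chunks of bounded size and give each pair $(H,s)$ on this level its own worker, which stores $s$ and the constants in $\pen_{H,s}$. By attention, all workers of a node obtain the same \emph{reading} $y\in\R^2$. It will be close to a table point labelled by the sign of the node. The ReLU network then computes $\pen_{H,s}(y)$. We ensure the following.
\begin{itemize}
\item Below the root, the resolution is $T^{\delta/2-\alpha}$ and the error of the reading is negligible.
\item At the root, the resolution $\tau$ satisfies $T^{(2C-3)\alpha-1-C\delta}\le\tau\le1/V$ and the error is at most $\tau$.
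\end{itemize}

\emph{Addresses.} We select positions by the standard trick of maximizing a quadratic form. Fix an integer $r\ge4/\alpha$ and an injection $\chi\colon\{0,1,2,\ldots\}\to\mathbb Z^r$ with $\|\chi(b)\|=O(1+b^{1/r})$. Suppose that each position $j$ has an address $b_j=O(j)$. To \emph{call} an address $b=O(T)$ means to add $-T^{\alpha/2}\|\chi(b)-\chi(b_j)\|_2^2$ to the logit of $j$. This term is an inner product of a query of norm $O(T^\alpha)$ and a key of norm $O(j^\alpha)$. It is 0 if $b_j=b$, and at most $-T^{\alpha/2}$ otherwise.

\emph{The first layer for $C\ge3$.} Partition $\mathbb N$ into consecutive intervals $I=[\sigma,\sigma+\lceil\sigma^{2\alpha-\delta}\rceil]$. The left endpoint $\sigma$ is the \emph{anchor} of $I$, and it is the address of all elements of $I$. The nodes of level 1 are the $O(T^{1-(2\alpha-\delta)})$ intervals with $\sigma<4T$.

Let $u=6|I|+1$. A worker of $I$ calls $\sigma$ and adds $x_j\ln(3/2)+\mathbf 1[j\text{ is an anchor}]\ln u$ to the logit of $j$. It averages the vectors $(j^\alpha\mathbf 1[j\text{ is an anchor}],\,x_j)$, and then rounds the second coordinate by the map $z\mapsto\min\{1,\relu(3z-1)\}$. If $\sigma\le n$, the anchor $\sigma$ has attention weight above $2/3$. Up to a negligible error, the reading is then
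\begin{equation}\label{eq_reading}
\left(\frac{\sigma^\alpha u(2+x_\sigma)}{M},\ x_\sigma\right),\qquad\text{where}\quad M=u(2+x_\sigma)+\sum_{j\in I\setminus\{\sigma\},\ j\le n}(2+x_j).
\end{equation}
Since $u$ is odd, the sign of $I$ is $(-1)^M$. The table lists the points \eqref{eq_reading} for $x_\sigma\in\{0,1\}$ and all integers $M\in[2u,4u]$, with labels $(-1)^M$. On each of the two lines, they are separated by $\sigma^\alpha/(8u)=\Omega(T^{\delta-\alpha})$.

The interval may also lie beyond the end of the word. For this case we use position 2, which is not an anchor. If $2\notin I$, the worker uses the key $\mathbf 1[j=2]$ to change the address term of position 2 to $-T^{\alpha/2}/2$. This has a negligible effect if $\sigma\le n$. If $\sigma>n$, it makes the reading negligibly close to $(0,x_2)$. We add $(0,0)$ and $(0,1)$ to the table with label $+1$.

\emph{Layers $2,\ldots,C-1$.} For $2\le m\le C-2$, form the nodes of level $m$ by grouping those of level $m-1$ into groups of $\lceil T^{2\alpha-\delta}\rceil$, the last group possibly being smaller. The children of the root are all $O(T^{1-(C-2)(2\alpha-\delta)})$ nodes of level $C-2$.

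Each node of level $m$ gets a distinct number in $[T,2T)$. For layer $m$, this number is the address of the workers of its children. Unused positions have address 0, and workers for other values of $T$ automatically have other addresses. A worker of the node calls this number, and subtracts from the logit of $j$ the penalty computed by $j$ in layer $m-1$, multiplied by $V$. It averages the stored values $Vs$.

Penalties are nonnegative at all positions. By Lemma~\ref{lem_table}, one worker of each child has a negligible logit and carries the sign of this child. All other logits are at most $-T^{\delta/2}$. So if there are $b$ children, $k$ of them negative, the reading is $(V(1-2k/b),0)$ up to a negligible error. The table lists these points for $0\le k\le b$, with labels $(-1)^k$. Their spacing $2V/b$ allows the resolutions promised above.

\emph{The first layer for $C=2$.} Now the only node is the whole word, and we need a single anchor of size $T^{1-o(1)}$. For $t\ge1$, let position $\sigma_t=2^{t^2}$ store $\sigma_t^\alpha$ in a coordinate $v_{t\bmod2}$. All other values of $v_0$ and $v_1$ are 0. Take the largest $t$ with $\sigma_t\le T$, and put $\sigma=\sigma_t$, $v=v_{t\bmod2}$ and $u=24T+1$. Then $\sigma=T^{1-o(1)}$ and $\sigma_{t+2}>n$.

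The workers use the logit $x_j\ln(3/2)+(v(j)/\sigma^\alpha)\ln u$, average $(v(j),x_j)$, and round the second coordinate as before. (To pick $v$ out of $v_0,v_1$, they subtract a stored $(4T)^\alpha$ from the unwanted average, apply ReLU to both averages and add the results.) We have $\sum_{j\ne\sigma}v(j)/\sigma^\alpha=O(2^{-\alpha t})$ and $\ln u=O(t^2)$. Hence the first coordinate of the reading is
\[\frac{\sigma^\alpha\big(u(2+x_\sigma)+o(1)\big)}{M+o(1)},\]
with $M$ as in \eqref{eq_reading} for $I=\{1,\ldots,n\}$. The reading thus differs from \eqref{eq_reading} by $o(\sigma^\alpha/u)$, and the table of the points \eqref{eq_reading} works with $\tau=\sigma^\alpha/(32u)=T^{\alpha-1-o(1)}$.

\emph{The last layer.} The workers of the root have address $T$. Position 1 calls this address, subtracts $V$ times the penalty, and averages the values $Vs$. By Lemma~\ref{lem_table}, the result has the right sign and absolute value $\Omega(V^3\tau^2)=\Omega(n^{\theta-\varepsilon})$.

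The query needed for this depends on $T$, so it cannot be a part of $p(1)$. We store it at all positions in $[2T,4T)$, and position 1 fetches it in the first layer, using the logit $2^{\alpha\lfloor\log_2j\rfloor}$ for $j\ge n_0$. The error is negligible.

\emph{Short words.} For $j<n_0$, let the first-layer logit of position 1 be $(j-n_0)\ln2$. Let this position also average $x_j$, $j\cdot\mathbf 1[j<n_0]$ and $\mathbf 1[j<n_0]$. If $n\ge n_0$, the third average is below $1/2$. If $n<n_0$, it equals 1, the second average determines $n$, and the first then determines $x$. So some piecewise affine function of these averages vanishes on all long words and takes any prescribed values on the finitely many short ones. Adding it to the output corrects the short words.

Every number stored at position $i$ is $O(i^\alpha)$ and does not depend on $n$, as required.
\end{proof}

\section{Lower bound}
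\begin{theorem}\label{thm_lower}
If a $C$-layer transformer of growth $\alpha$ recognizes parity, then
\[\mu(n)\le n^{\max\{\theta,\,\theta/2\}+o(1)}.\]
The same holds for length-dependent encodings $p(i,n)$ of norm $O(n^\alpha)$.
\end{theorem}

Since $\theta$ changes sign at $\alpha=2/(4C-3)$, the two theorems give the announced threshold.

\begin{corollary}
For $C\ge2$, the infimum of those $\alpha$ for which a completely uniform $C$-layer transformer of growth $\alpha$ recognizes parity with margin $\Omega(1)$ equals $2/(4C-3)$.
\end{corollary}

The rest of the paper proves Theorem~\ref{thm_lower}. We apply $2C-3$ random restrictions, each keeping about an $n^{-\alpha}$ fraction of the variables. They turn the first $C-1$ layers into a circuit in which every gate has a small discrete Laplacian, in a sense that survives reweighting by attention. This bounds the second differences of the gates. We then find a face of the cube, of large constant dimension, on which the input to the last ReLU network is almost affine. On such a face the margin must be small.

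\subsection{Notation and standard facts}
Fix $0<\varepsilon<\alpha/(12C)$ and put
\[P=n^\alpha,\qquad\beta=P^2,\qquad\rho=n^{-3\varepsilon}/P,\qquad\eta=n^{-\log n}.\]
Note that $\rho\ge P^{-3/2}$. We write $X\lesssim Y$ for $X\le n^{o(1)}Y$, and \emph{few} means $O(\log\log n)$. All asymptotic bounds are uniform over inputs, positions, gates, subcubes and sets of variables.

A property holds \emph{almost everywhere} (a.e.) on a subcube if it fails on a negligible fraction of its points. In this case it also holds a.e.\ simultaneously at a point and all its neighbours. An event is \emph{almost certain} if its complement has negligible probability.

Let $\X$ be a subcube with the set $F$ of free variables. For $j\in F$, let $x^j$ be $x$ with the $j$th bit flipped. For $A\subseteq F$ and $c\colon F\to\R_{\ge0}$, put
\[\partial_jf(x)=f(x^j)-f(x),\qquad L_Af=\sum_{j\in A}\partial_jf,\qquad c(A)=\sum_{j\in A}c(j).\]
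A \emph{restriction of rate $\lambda$} picks a uniform $x\in\X$ and a set $R\subseteq F$ that contains each variable independently with probability $\lambda$. Its result is the subcube through $x$ with free set $R$. Rates multiply under composition. We use three standard facts.

\begin{itemize}
\item[(F1)] If $|z_j|\le z$, then by Bernstein's inequality, almost certainly
\[\Big|\sum_{j\in R}z_j-\lambda\sum_{j\in F}z_j\Big|\lesssim\Big(\lambda\sum_{j\in F}z_j^2\Big)^{1/2}+z.\]
For $z_j\ge0$, this gives $\sum_Rz_j\lesssim\lambda\sum_Fz_j+z$. Also, by the union bound, a set of size $\lesssim n^{-\varepsilon}/\lambda$ almost certainly has few elements in $R$.

\item[(F2)] Let $\pi$ be a polynomial of degree $k=O(\log\log n)$ on a subcube. Hypercontractivity~\cite[Chapter 9]{od} says that $\|\pi\|_q\le q^{k/2}\|\pi\|_2$ for $q\ge2$. With $q=\log^2n$, we get $|\pi|\lesssim\|\pi\|_2$ a.e. With $q=4$, we get that a set of negligible measure carries a negligible share of $\|\pi\|_2^2$. Finally, $|L_A\pi|\lesssim\|\pi-\E\pi\|_2$ a.e., since $L_A$ multiplies the Fourier character of a set $S$ by $-2|S\cap A|$.

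\item[(F3)] Let $g$ map a square with directions $j,l$ to a space of constant dimension. Suppose that the first two derivatives of $\Phi$ are $\lesssim M$ on the convex hull of the four values of $g$. Then
\[|\partial_j\partial_l\Phi(g)|\lesssim M\big(|\partial_j\partial_lg|+\max|\partial_jg|\cdot\max|\partial_lg|\big).\]
To see this, extend $g$ bilinearly to $[0,1]^2$ and integrate the mixed derivative of $\Phi(g)$.
\end{itemize}

\subsection{Circuits with flat gates}
\begin{definition}\label{def_circuit}
A circuit on $\X$ has depth $O(1)$ and $n^{O(1)}$ gates. A gate is a function $f\colon\X\to\R$ with $|f|\lesssim1$, together with a majorant $c_f\colon F\to\R_{\ge0}$ and a scale $D_f\ge n^{-O(1)}$, such that
\begin{equation}\label{eq_scale}
|\partial_jf|\lesssim c_f(j)\lesssim1,\qquad\sum_{j\in F}\min\{c_f(j),D_f\}\lesssim D_f.
\end{equation}
There are four kinds of gates.
\begin{itemize}
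\item An input gate depends on few variables.
\item A linear gate is $f=\gamma_0+\sum_k\gamma_kg_k$, where $\sum_k|\gamma_k|c_{g_k}\lesssim c_f$ and $\sum_k|\gamma_k|D_{g_k}\lesssim D_f$.
\item A ReLU gate is $f=\relu(g)$, where $c_f=c_g$ and $D_f=D_g$.
\item A smooth gate has a tuple $g$ of $O(1)$ arguments, numbers $M,\gamma>0$ and a set $J$ of few variables. After any assignment to $J$, we have $f=M\Phi(\gamma g)$ for some $\Phi$ whose first two derivatives are $\lesssim1$ on the convex hull of the values of $\gamma g$. Writing $c_g$ and $D_g$ for sums over the arguments, we require
\[\gamma\big(c_g(F\setminus J)+D_g\big)\lesssim1,\qquad M\gamma D_g\lesssim D_f,\qquad M\gamma c_g\lesssim c_f\ \text{ outside }J.\]
\end{itemize}
\end{definition}

After a restriction of rate $\rho$, we keep the majorants and \emph{multiply all scales by $\rho$}. By (F1), the result is almost certainly a circuit again.

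A \emph{flow} on $A\subseteq F$ is a family of functions $(U_j)_{j\in A}$ with $U_j(x^j)=-U_j(x)$. For a function $X$ on $\X$ and a number $\xi\ge0$, we write $X\preceq_{c,A}\xi$ if there is a flow on $A$ such that $|U_j|\lesssim c(j)$ and
\[X\le\sum_{j\in A}U_j+n^{o(1)}\xi\quad\text{a.e.}\]
Polynomially many such relations can be added with nonnegative coefficients, the majorants being added in the same way. Flows are useful because, for any weight $w\colon\X\to\R$,
\begin{equation}\label{eq_parts}
\E[wU_j]=-\tfrac12\,\E[U_j\,\partial_jw].
\end{equation}

\begin{definition}
A gate $f$ is flat if there is an exceptional set $S\subseteq F$ of size $\lesssim P$ such that $|L_Af|\preceq_{c_f,A}D_f/\sqrt P$ for every $A\subseteq F\setminus S$.
\end{definition}

To measure how close an edge is to the kink of $\relu(g)$, we use
\[q_j^g=\frac{(\partial_jg)^2}{|g|+|\partial_jg|+\eta}\le|\partial_jg|.\]

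\begin{lemma}\label{lem_convex}
Let $g$ be a gate with $|L_Ag|\preceq_{c_g,A}\xi$. Then $|L_A\relu(g)|\preceq_{c_g,A}\xi$ and $\sum_{j\in A}q_j^g\preceq_{c_g,A}\xi$.
\end{lemma}
\begin{proof}
Let $\psi$ be convex, with a subgradient satisfying $|\psi'|\lesssim1$ on the range of $g$. Put $B_j=\partial_j\psi(g)-\psi'(g)\partial_jg\ge0$. Then
\[\sum_{j\in A}B_j=L_A\psi(g)-\psi'(g)L_Ag.\]
The functions $\partial_j\psi(g)$ form a flow, so $\sum_AB_j\preceq_{c_g,A}\xi$. The same identity now gives $|L_A\psi(g)|\preceq_{c_g,A}\xi$. For the first claim, take $\psi=\relu$. For the second, take $\psi''(y)=1/(|y|+\eta)$ and $\psi'(0)=0$. Then $|\psi'|=O(\log^2n)$ on the range of $g$, and $B_j\ge q_j^g/2$ by Taylor's formula.
\end{proof}

The next lemma is the main step. Its conclusion has the same form as its assumption, which is why the final exponent loses nothing with depth.

\begin{lemma}\label{lem_main}
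Suppose that the arguments of all ReLU gates of a circuit are flat. Then, after a restriction of rate $\rho$, almost certainly all its gates are flat.
\end{lemma}
\begin{proof}
For a gate $g$, let $S_g$ be the set of all $j$ with $c_g(j)>D_g/P$, together with the exceptional set of $g$ if $g$ is the argument of a ReLU gate. By \eqref{eq_scale}, $|S_g|\lesssim P$ and $c_g(F\setminus S_g)\lesssim D_g$. By (F1), almost certainly, for all gates $g$,
\begin{equation}\label{eq_R}
R\cap S_g\text{ has few elements},\qquad c_g(R\setminus S_g)\lesssim D_g/P.
\end{equation}

\emph{Step 1: accumulated kinks.} Define functions $\kappa_j^f\ge0$ recursively, in the notation of Definition~\ref{def_circuit}:
\[\kappa_j^f=\begin{cases}
0&\text{for an input gate},\\
\sum_k|\gamma_k|\kappa_j^{g_k}&\text{for a linear gate},\\
\kappa_j^g+q_j^g\cdot\mathbf 1[j\notin S_g]&\text{for a ReLU gate},\\
M\gamma\kappa_j^g\cdot\mathbf 1[j\notin J]&\text{for a smooth gate}.
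\end{cases}\]
For a tuple $g$, we let $\kappa^g_j$ be the sum, and $S_g$ the union, over its members. By induction and Lemma~\ref{lem_convex},
\begin{equation}\label{eq_kappa}
\kappa_j^f\lesssim c_f(j),\qquad\sum_{j\in A}\kappa_j^f\preceq_{c_f,A}D_f/\sqrt P\quad\text{for every }A\subseteq F.
\end{equation}

\emph{Step 2: approximation by polynomials.} Assume \eqref{eq_R}. Let $\Y$ be any subcube of $\X$ whose free set $G$ is contained in $R$, and put
\[\xi_f=\frac{\rho D_f}{\sqrt P}+\E_{\Y}\sum_{j\in G}\kappa_j^f.\]
We claim that on $\Y$ every gate has a decomposition $f=\pi+r$ with
\begin{equation}\label{eq_decomp}
\deg\pi=O(\log\log n),\qquad|r|\lesssim\xi_f\ \text{ a.e.},\qquad|L_Ar|\preceq_{c_f,A}\xi_f\ \text{ for every }A\subseteq G.
\end{equation}
We use induction on the depth, for all such $\Y$ at once.

In each step we may first fix few variables of $G$. Indeed, on each resulting subcube, $\xi_f$ grows by at most a polylogarithmic factor. Gluing the decompositions adds $O(\log\log n)$ to the degree, and the flows glue as well. The fixed variables contribute $\lesssim\xi_f$ to $|L_Ar|$ a.e., because $|r|\lesssim\xi_f$ a.e.

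For an input gate, take $r=0$. For a linear gate, combine the decompositions of the arguments.

For a smooth gate, fix the variables of $G$ that lie in $J\cup S_g$. By \eqref{eq_R}, now $c_g(G)\lesssim D_g/P$. Replace $\Phi$ by its linearization at one of the values of $\gamma g$. The resulting error $r'$ in $f$ satisfies
\[|r'|+\sum_{j\in G}|\partial_jr'|\lesssim M(\gamma D_g/P)^2\lesssim D_f/P^2\le\xi_f.\]
The linearized gate is treated as a linear one.

For $f=\relu(g)$, fix the variables of $G$ that lie in $S_g$. Now $\xi_f=\xi_g+\sum_G\E_\Y q_j^g$. Write $g=\pi+r$ as in \eqref{eq_decomp}, and let $\sigma=\|\pi-\E\pi\|_2$. By (F2), there is a number $\Theta$ with
\[\sigma+\xi_g\le\Theta\lesssim\sigma+\xi_g,\qquad|g-\E\pi|\le\Theta\ \text{ a.e.}\]
If $|\E\pi|>\Theta$, then either $f=g$ a.e.\ or $f=0$ a.e., and we use the polynomial $\pi$ or 0, respectively.

Otherwise, $|g|\le2\Theta$ a.e. We show that then $\Theta\lesssim\xi_f$. Let $\bar g$ be $g$ clipped to $[-2\Theta,2\Theta]$. Since $\eta\le\Theta$, we have $(\partial_j\bar g)^2\le7\Theta q_j^g$ a.e. By the Poincar\'e inequality,
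\[\operatorname{Var}\bar g\le\sum_{j\in G}\E(\partial_j\bar g)^2\le7\Theta\xi_f+n^{-\omega(1)}\Theta^2.\]
Moreover, $|\bar g-\pi|\lesssim\xi_g$ a.e.\ and $\|\pi\|_2\le2\Theta$, so (F2) gives $\|\bar g-\pi\|_2\lesssim\xi_g+n^{-\omega(1)}\Theta$. Therefore
\[\Theta\lesssim\sigma+\xi_g\lesssim\sqrt{\Theta\xi_f}+\xi_f+n^{-\omega(1)}\Theta,\]
and $\Theta\lesssim\xi_f$ follows. Now use the polynomial 0 for $f$. We have $|f|\lesssim\xi_f$ a.e. By (F2), $|L_A\pi|\lesssim\sigma\lesssim\xi_f$ a.e., so $|L_Ag|\preceq_{c_g,A}\xi_f$. Lemma~\ref{lem_convex} transfers this bound to $f$, and \eqref{eq_decomp} is proved.

\emph{Step 3: flatness.} Fix a gate $f$, and abbreviate $c=c_f$ and $D=D_f$. Let
\[A_0=\{j\in F:c(j)\le\rho D/P\},\qquad G=R\cap A_0.\]
The set $A_0$ does not depend on the restriction. By \eqref{eq_scale}, $|F\setminus A_0|\lesssim P/\rho$ and $\sum_{A_0}c(j)^2\lesssim\rho D^2/P$. By (F1), almost certainly
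\begin{equation}\label{eq_light}
|R\setminus A_0|\lesssim P,\qquad\sum_{j\in G}c(j)^2\lesssim\rho^2D^2/P.
\end{equation}
Let $U$ be the flow given by \eqref{eq_kappa} for $A_0$. For each $x$, apply (F1) to the numbers $\kappa_j^f(x)-U_j(x)$ with $j\in A_0$. We obtain that, almost certainly over $x$ and $R$,
\[\sum_{j\in G}\big(\kappa_j^f(x)-U_j(x)\big)\lesssim\rho D/\sqrt P.\]
Let $\Y$ be the subcube through $x$ with free set $G$. Given $R$ and $\Y$, the point $x$ is uniform in $\Y$. By Markov's inequality, almost certainly the last bound holds a.e.\ on $\Y$. Call $\Y$ \emph{good} in this case. Each $U_j$ with $j\in G$ has mean 0 on $\Y$, and each summand has absolute value $\lesssim D$. Hence $\xi_f\lesssim\rho D/\sqrt P$ on a good $\Y$.

On a good $\Y$, take the decomposition \eqref{eq_decomp}. By \eqref{eq_light} and the bounded differences inequality, $|f-\E_\Y f|\lesssim\rho D/\sqrt P$ a.e. The same bound then holds a.e.\ for $|\pi-\E_\Y f|$. By (F2), it holds for $\|\pi-\E_\Y f\|_2$, and so a.e.\ for $|L_A\pi|$. Thus $|L_Af|\preceq_{c,A}\rho D/\sqrt P$ on $\Y$ for every $A\subseteq G$.

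The result of the restriction is a disjoint union of subcubes with free set $G$. By Markov's inequality again, almost certainly all but a negligible fraction of them are good. Gluing their flows, and using the zero flow on the rest, shows that $f$ is flat for its new scale $\rho D$, with exceptional set $R\setminus A_0$. A union bound over the gates finishes the proof.
\end{proof}

Next we turn flatness into a bound on second differences. For $w\colon\X\to[0,1]$, put
\[H_Af=\sum_{j,l\in A,\ j\ne l}|\partial_j\partial_lf|,\qquad\Gamma(w)=\sum_{j\in F}\E|\partial_jw|+\Big(P+\frac{|F|}{\sqrt P}\Big)\Big(\E w+\frac1n\Big).\]

\begin{lemma}\label{lem_second}
If all gates of a circuit are flat, then $\E[wH_Af]\lesssim(c_f(A)+D_f)\,\Gamma(w)$ for every gate $f$, every $A\subseteq F$ and every $w\colon\X\to[0,1]$.
\end{lemma}
\begin{proof}
We use induction on the depth. Since $|\partial_j\partial_lf|\lesssim\min\{c_f(j),c_f(l)\}$, the pairs that meet a given set of size $\lesssim P$ contribute $\lesssim Pc_f(A)$ to $H_Af$. So we may delete any such set from $A$. This settles input gates. Linear gates follow from the triangle inequality. For a smooth gate, delete $J$ and use (F3):
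\[H_Af\lesssim M\gamma H_Ag+M\gamma^2c_g(A)^2\lesssim M\gamma H_Ag+c_f(A).\]

For $f=\relu(g)$, delete the exceptional set of $g$. We first check that
\begin{equation}\label{eq_kink}
|\partial_j\partial_lf|\le|\partial_j\partial_lg|+4\sqrt{q_j^gq_l^g}+\eta.
\end{equation}
Let $y=g(x)$, $u=\partial_jg(x)$ and $v=\partial_lg(x)$, where we may assume $|u|\ge|v|$. Up to an error of $|\partial_j\partial_lg|$, the second difference of $f$ equals
\[\relu(y+u+v)-\relu(y+u)-\relu(y+v)+\relu(y).\]
This is at most $|v|$ in absolute value, and it vanishes unless $|y|\le2|u|$. If $|y|\le2|u|$ and $|u|\ge\eta$, the denominators of $q_j^g$ and $q_l^g$ are at most $4|u|$, so $4\sqrt{q_j^gq_l^g}\ge|v|$. This proves \eqref{eq_kink}.

Put $c'(j)=c_g(j)+D_g/|F|$. By the Cauchy--Schwarz inequality,
\[\sum_{j,l\in A}\sqrt{q_j^gq_l^g}\le\big(c_g(A)+D_g\big)\sum_{j\in A}\frac{q_j^g}{c'(j)}.\]
Split $A$ into $O(\log n)$ classes $A_t=\{j\in A:t/2<c'(j)\le t\}$ with $t\ge D_g/|F|$. Flatness of $g$, Lemma~\ref{lem_convex} and \eqref{eq_parts} give
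\[\E\Big[w\sum_{j\in A_t}q_j^g\Big]\lesssim t\sum_{j\in A_t}\E|\partial_jw|+\frac{D_g}{\sqrt P}\,\E w+n^{-\omega(1)}\lesssim t\,\Gamma(w).\]
It remains to sum over the classes and apply the induction hypothesis to $g$.
\end{proof}

\subsection{The first $C-1$ layers}
The next lemma bounds attention weights by numbers that do not depend on the input. Restrictions were applied to hard attention by Hahn~\cite{hahn}. We reduce softmax to hard attention by the Gumbel-max identity.

\begin{lemma}\label{lem_switch}
Let each of $s_1,\ldots,s_n\colon\X\to\R$ depend on few variables, and let $w_k=e^{s_k}/\sum_me^{s_m}$. The result $\X'$ of a restriction of rate $n^{-\varepsilon}$ almost certainly satisfies $\sum_k\max_{\X'}w_k\le\log n$.
\end{lemma}
\begin{proof}
Let $Y_1,\ldots,Y_n$ be independent standard Gumbel variables. The index $k^*(x)$ that maximizes $s_k(x)+Y_k$ equals $k$ with probability $w_k(x)$. Hence $\sum_k\max_{\X'}w_k\le\E_Y|k^*(\X')|$.

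Fix $Y$. List all pairs consisting of an index $k$ and an assignment to the variables of $s_k$, in decreasing order of $s_k+Y_k$. The assignments are the terms of a DNF of width $b=O(\log\log n)$, and the first satisfied term determines $k^*(x)$. The canonical decision tree of a DNF repeatedly queries all variables of the first term that is not yet falsified, so it finds this term. H{\aa}stad's switching lemma~\cite{hastad}, in the form of~\cite[Lemma 1]{thapen}, states that after a restriction of rate $\lambda<1/9$, the height $h$ of this tree is at least $t$ with probability at most $(9\lambda b)^t$.

For $q=(\varepsilon/2)\log_2n$, this gives $\E\,2^{qh}\le2$. Since $|k^*(\X')|\le2^h$, Jensen's inequality yields $\E(\sum_k\max_{\X'}w_k)^q\le2$. By Markov's inequality, the claim fails with probability at most $2(\log n)^{-q}$, which is negligible.
\end{proof}

Divide all vectors computed by the transformer by $P$. They now have norm $O(1)$, and the ReLU networks keep their weights, while their biases are divided by $P$. If $h_1,\ldots,h_n$ are the normalized inputs of a layer, then $s_{ik}=\beta\langle Kh_k,Qh_i\rangle$, and the normalized attention output is $a_i=\sum_kw_{ik}h_k$.

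We record two properties of a layer. Suppose that $|\partial_jh_k|\lesssim c_k(j)$, and put
\[\delta_k(j)=\min\{1,\beta c_k(j)\},\qquad\Delta_{ik}=\delta_i+\delta_k.\]
Both $|\partial_jh_k|$ and $\min\{1,|\partial_js_{ik}|\}$ are $\lesssim\Delta_{ik}(j)$. So, on an edge $\{x,y\}$ in direction $j$,
\begin{equation}\label{eq_term}
\big|\partial_j\big(e^{s_{ik}}(1,h_k)\big)\big|\lesssim\big(e^{s_{ik}(x)}+e^{s_{ik}(y)}\big)\Delta_{ik}(j).
\end{equation}
Assume $Z_i(y)\le Z_i(x)$. Summing over $k$ and dividing by $Z_i(x)$, we obtain the first property:
\begin{equation}\label{eq_edge}
\Big(1-\frac{Z_i(y)}{Z_i(x)}\Big)+\sum_k|\partial_jw_{ik}|+|\partial_ja_i|\lesssim\sum_k\big(w_{ik}(x)+w_{ik}(y)\big)\Delta_{ik}(j).
\end{equation}

For the second, write $e^{s_{ik}}(1,h_k)=\Psi(\beta h_i,\beta h_k)$, where $\Psi(y,z)=e^{\langle Kz,Qy\rangle/\beta}(1,z/\beta)$.
\begin{itemize}
\item[($*$)] Consider a set of diameter $\lesssim1$ whose points have norm $O(\beta)$. On its convex hull, the first two derivatives of $\Psi$ are at most a constant times the maximum of $e^{\langle Kz,Qy\rangle/\beta}$ on the set itself.
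\end{itemize}
Indeed, on the hull the exponent has bounded first and second derivatives and is within $o(1)$ of an affine function.

\begin{lemma}\label{lem_layers}
There is a subcube with $\Omega(n^{1-3\varepsilon}\rho^{2C-3})$ free variables and a circuit on it with the following properties. All gates are flat. For each $k$, the coordinates of the normalized output of layer $C-1$ at position $k$ are gates of scale $\rho$ with a common majorant $c_k$.
\end{lemma}
\begin{proof}
We add the layers one by one, maintaining these two properties for the most recent layer. All events below are almost certain, and we fix restrictions for which they hold. Call a function $c\lesssim1$ on $F$ \emph{thin} if $c(F\setminus J)\lesssim n^{-\varepsilon}$ for a set $J$ of few variables.

First we make all $\delta_k$ thin. The inputs of the first layer are input gates with majorants $c_k=\mathbf 1_{\{k\}}$ and scale 1, so there is nothing to do. For any later layer, apply a restriction of rate $1/P$. By \eqref{eq_scale} with scale $\rho$, there are $\lesssim Pn^{-2\varepsilon}$ variables with $\beta c_k(j)>n^{-\varepsilon}$, and the sum of $\beta c_k(j)$ over the others is $\lesssim Pn^{-3\varepsilon}$. By (F1), $\delta_k$ becomes thin.

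Each logit is now within $o(1)$ of a function of few variables. Apply a restriction of rate $n^{-\varepsilon}$, and put $W_{ik}=1/n+\max w_{ik}$, the maximum being over the new subcube. By Lemma~\ref{lem_switch}, $1\le\sum_kW_{ik}\lesssim1$. So the function $\sum_kW_{ik}\Delta_{ik}$ has total sum $\lesssim1$, and a further restriction of rate $n^{-2\varepsilon}$ makes it thin. Let $J_i$ be its set of few variables.

For a layer other than the first, these three restrictions form one restriction of rate $\rho$. By Lemma~\ref{lem_main}, all existing gates remain flat. The coordinates of the $h_k$ now have scale $\rho^2\le1/\beta$.

Let $Z_i^*(x)$ be the value of $Z_i$ after setting all free variables outside $J_i$ to 0. By \eqref{eq_edge}, $Z_i/Z_i^*=1+o(1)$ on the whole subcube. We add to the circuit the coordinates of
\[\phi_{ik}=e^{s_{ik}}(1,h_k)/Z_i^*,\qquad\text{with majorant }W_{ik}(\Delta_{ik}+\mathbf 1_{J_i})\text{ and scale }W_{ik}.\]
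They satisfy \eqref{eq_scale} by \eqref{eq_term} and the bound $|\phi_{ik}|=O(W_{ik})$. In the first layer they are input gates. In a later layer they are smooth gates by ($*$), with $g=(h_i,h_k)$, $\gamma=\beta$ and $M=W_{ik}$. Here $J$ is the union of $J_i$ and the sets witnessing that $\delta_i$ and $\delta_k$ are thin.

Next we add the coordinates of $\sum_k\phi_{ik}$, of $a_i$, and of $h_i+Oa_i$. All get scale 1 and the majorant $\sum_kW_{ik}(\Delta_{ik}+\mathbf 1_{J_i})$, which is at least $\delta_i$ and has total sum $\lesssim1$. The first and the third are linear gates. The second are smooth gates with $M=\gamma=1$ and $J=\emptyset$, since $a_i$ is obtained from $\sum_k\phi_{ik}$ by dividing by its first coordinate, which is $1+o(1)$.

No ReLU gates have been added. By Lemma~\ref{lem_main}, one more restriction of rate $\rho$ makes all gates flat, and $h_i+Oa_i$ gets scale $\rho$. Finally, we add the neurons of the ReLU network with the same majorant and scale. They are flat: a linear combination of $O(1)$ flat gates is flat by the triangle inequality, and ReLU preserves flatness by Lemma~\ref{lem_convex}.

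The total rate is $n^{-3\varepsilon}\rho$ for the first layer and $\rho^2$ for each later one. The expected number of free variables stays $n^{\Omega(1)}$, so almost certainly each restriction leaves at least half of this number.
\end{proof}

\subsection{The last layer}
\begin{proof}[Proof of Theorem \ref{thm_lower}]
We work on the subcube from Lemma~\ref{lem_layers}, and put $N=|F|$. Let $h_1,\ldots,h_n$ be the normalized inputs of the last layer. Only position $i=1$ matters, so we write $w_k,Z,a,\Delta_k$ for $w_{1k},Z_1,a_1,\Delta_{1k}$. Let $A_k=\{j\in F:\Delta_k(j)<1\}$. From \eqref{eq_scale} and $1\le\beta\rho\le P$, we get
\begin{equation}\label{eq_top}
\Delta_k(F)\lesssim P,\qquad c_1(A_k)+c_k(A_k)\lesssim\rho.
\end{equation}

Consider a square with directions $j,l$. Let $\bar w_k$ be the sum of $w_k$ over its four corners, and put
\[e_j=\sum_k\bar w_k\Delta_k(j),\qquad B_k=\bar w_k\Big(\Delta_k(j)\Delta_k(l)+\beta\cdot\mathbf 1[j,l\in A_k]\cdot|\partial_j\partial_l(h_1,h_k)|\Big).\]
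We claim that
\begin{equation}\label{eq_square}
|\partial_j\partial_l(h_1+Oa)|\lesssim e_je_l+\sum_kB_k.
\end{equation}
For $h_1$, we have $\bar w_k|\partial_j\partial_lh_1|\lesssim B_k$ for each $k$, and we sum over $k$. This bound is clear if $j,l\in A_k$. If, say, $j\notin A_k$, it follows from $|\partial_j\partial_lh_1|\lesssim\Delta_k(l)\le\Delta_k(j)\Delta_k(l)$.

For $a$, suppose first that $Z$ changes by a factor of more than 2 along some edge of the square, say in direction $j$. Then \eqref{eq_edge} gives $1\lesssim e_j$ and $|\partial_j\partial_la|\lesssim e_l\lesssim e_je_l$. Otherwise, fix a corner $x$ and let $\phi_k=e^{s_{1k}}(1,h_k)/Z(x)$. By \eqref{eq_term}, $|\partial_j\phi_k|\lesssim\bar w_k\Delta_k(j)$, and similarly for $l$. We also have $|\partial_j\partial_l\phi_k|\lesssim B_k$. If $j,l\in A_k$, this follows from ($*$) and (F3), and otherwise we argue as for $h_1$. Now $a$ is obtained from $\sum_k\phi_k$ by dividing by its first coordinate, which lies in $[1/4,4]$. One more application of (F3) proves \eqref{eq_square}.

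Let the square be uniformly random. Each of its corners is uniform and independent of $j,l$. By \eqref{eq_top}, $\E e_j\lesssim P/N$. By \eqref{eq_edge} and \eqref{eq_top},
\[\sum_{j\in F}\sum_k\E|\partial_jw_k|\lesssim P,\qquad\text{and so}\qquad\sum_k\Gamma(w_k)\lesssim P+N/\sqrt P.\]
Applying Lemma~\ref{lem_second} with the weight $w_k$ and the set $A_k$, for each $k$, we obtain
\[\E\sum_kB_k\lesssim\frac{P^2}{N^2}+\frac{\beta\rho\,(P+N/\sqrt P)}{N^2}\lesssim\zeta,\qquad\text{where }\ \zeta=\frac{P^2}{N^2}+\frac{\sqrt P}{N}.\]
Fix a constant $t$ and take a random $t$-dimensional face. It contains $O(1)$ squares. By Markov's inequality, there is a face on all of whose squares $e_j,e_l\lesssim P/N$ and $\sum_kB_k\lesssim\zeta$. By \eqref{eq_square}, all mixed second differences of $h_1+Oa$ on this face are $\lesssim\zeta$. Hence $|h_1+Oa-v|\lesssim\zeta$ on the face, where $v$ is the affine function that agrees with $h_1+Oa$ at one vertex and its $t$ neighbours.

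Let $\mathcal N$ be the last ReLU network, and let $b(x)$ be the first coordinate of $\mathcal N(Pv(x))$. Since $\mathcal N$ is Lipschitz, $b$ differs from the output of the transformer by $\lesssim P\zeta$ on the face. We finish with a sensitivity argument, as in the 1-layer bound of~\cite{ksw}. Whether $b(x)>0$ is determined by $m$ linear threshold functions of $x$, where $m$ depends only on $\mathcal N$: take one for each activation pattern and each neuron, including the output. A threshold function is monotone or antimonotone in each variable, so it changes on at most a $1/\sqrt t$ fraction of the edges~\cite[Chapter 2]{od}.

Take $t>m^2$. Then there is an edge at whose endpoints $b$ is either both times positive or both times nonpositive. The transformer, however, outputs at least $\mu(n)$ at one endpoint and at most $-\mu(n)$ at the other. Therefore
\[\mu(n)\lesssim P\zeta=X^2+X,\qquad\text{where }\ X=\frac{P^{3/2}}{N}=O\big(n^{(2C-3/2)\alpha-1+6C\varepsilon}\big)=O\big(n^{\theta/2+6C\varepsilon}\big).\]
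As $\varepsilon$ can be arbitrarily small, the bound follows. We worked with one length $n$ at a time and used only that the encodings have norm $O(P)$, so the proof covers length-dependent encodings too.
\end{proof}

\end{document}
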